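# A short proof of the parity theorem for resolute and symmetric matching mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a marriage market with $n\ge 2$ agents on each side, in which every agent strictly ranks the whole opposite side and nobody may remain single. Bubboloni, Gori and Meo showed that a matching mechanism can be both resolute and gender fair exactly when $n$ is odd. This note gives a short, self-contained proof of their theorem. Existence follows from one explicit rule: each agent points to a suitable agent on the other side, and is matched to whoever is reached by following $n$ pointers. The verification has no case distinction and needs no group theory beyond Lagrange's theorem. The rule can be computed with $O(n^3\log n)$ operations.

## 1. Introduction

The subject of this note is fairness in the marriage model of Gale and Shapley (1962). There are $n\ge2$ women and $n$ men, each with a strict and complete ranking of the other side, and they must be arranged in $n$ couples. A mechanism is resolute if it always returns exactly one matching. It is symmetric if renaming the individuals, possibly with an exchange of the two sides, merely renames the outcome.

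Fairness between the sides was formalized by Masarani and Gokturk (1989). Özkal-Sanver (2004) called a mechanism gender fair if it respects every renaming that exchanges the sides, so symmetric mechanisms are gender fair. Bubboloni, Gori and Meo (2025), henceforth BGM, determined when these requirements are compatible with resoluteness. Their main theorem consists of (A) and (B) below, and (C) complements it.

- **(A)** For even $n$, no resolute mechanism is gender fair, and so none is symmetric (Theorem 1).
- **(B)** For odd $n$, some resolute mechanism is symmetric, and so gender fair (Theorem 2).
- **(C)** For odd $n$, every resolute and gender fair mechanism gives all individuals their last choice at some profile (Theorem 3).

The difficult statement is (B). Its proof in BGM, the only one known to me, has three stages.

1. The problem is reduced to finding, for each profile, a matching that commutes with the stabilizer of that profile. Such matchings are then extended from a system of orbit representatives (their Theorems 1 and 10).
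2. An analysis of cycle types shows that stabilizers are semiregular, that is, only the identity has a fixed point (their Proposition 15 and Theorem 12).
3. A matching is constructed in the centralizer of any semiregular group of renamings. This takes two separate constructions, according to whether or not the group exchanges the sides, and one of them rests on Cauchy's theorem (their Propositions 11–13 and Theorem 11).

The proof given here defines the mechanism directly. Each side is sorted into levels, and each individual points to her or his favorite among those of the same level on the other side. The resulting map $\pi$ respects all renamings and satisfies $\pi^{2n}=id$. Hence $\pi^n$ is its own inverse, and for odd $n$ it exchanges the sides, so it is a matching. This removes the first and third stages. Symmetries of a profile that exchange the sides need no separate treatment, and what remains of the second stage is a short count (Lemma 1). The proof also yields a polynomial-time algorithm.

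Some ingredients come from earlier work. The uniqueness assertion in Lemma 1 is the side-preserving case of BGM's semiregularity theorem; a short proof of that case appears in Ishida (2026, Lemma 4.1 and Proposition 4.2). Renaming agents along a preference list and comparing the results lexicographically is the idea behind the signatures of Pini et al. (2009). Borodin et al. (2024, Section 7) use a similar normalization to count profiles, and Xia (2022) uses canonical renamings to break ties in voting. The proofs of (A) and (C) are BGM's cyclic counterexamples, merged and rewritten in additive coordinates. What is new, as far as I know, is the map $\pi$ and the use of its $n$-th power.

Sections 2 and 3 fix the notation and the model. Section 4 constructs $\pi$ and states the theorems, and Section 5 contains closing remarks. The theorems are proved in the appendix. No result from the matching literature is assumed.

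## 2. Basic preliminaries

Maps are composed from right to left, $f^k$ is the $k$-th iterate of $f$, and $id$ is the identity. The only external result used is the following consequence of Lagrange's theorem (see Milne, 2021, Chapter 1): if $H$ is a finite group of permutations and $s\in H$, then $s^{|H|}=id$.

## 3. Setup of the model

### 3.1 Preference profiles

Fix $n\ge2$. The names of the individuals are immaterial, so let the set of individuals be $I=\mathbb Z/2n\mathbb Z=\{0,1,\dots,2n-1\}$. The two *sides* are the set $W$ of even residues (women) and the set $M$ of odd residues (men).

A *preference profile* $p$ gives each $z\in I$ an ordered list $p(z)=[u_1,\dots,u_n]$ of all members of the opposite side, from best to worst. The set of profiles is $\mathcal P$.

### 3.2 Matchings and matching mechanisms

A *matching* is a map $\mu:I\to I$ that sends every individual to the opposite side and satisfies $\mu^2=id$. A *matching mechanism* $F$ assigns a set $F(p)$ of matchings to each $p\in\mathcal P$. It is *resolute* if $|F(p)|=1$ for all $p$. It is *minimally optimal* if, for all $p$ and all $\mu\in F(p)$, there is some $z$ for which $\mu(z)$ is not the last entry of $p(z)$.

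### 3.3 Symmetric matching mechanisms

Let $G^*$ be the group of permutations of $I$ that either preserve both sides or exchange them, and let $G$ be the subgroup preserving both sides. For $\varphi\in G^*$, the renamed profile $p^\varphi$ is given by
$$
p^\varphi(\varphi(z))=[\varphi(u_1),\dots,\varphi(u_n)]\qquad\text{whenever } p(z)=[u_1,\dots,u_n].
$$
Directly from this definition, $p^{id}=p$ and $(p^\varphi)^\psi=p^{\psi\varphi}$.

**Definition 1.** A matching mechanism $F$ is *symmetric* if
$$
F(p^\varphi)=\{\varphi\mu\varphi^{-1}:\mu\in F(p)\}
$$
for all $p\in\mathcal P$ and $\varphi\in G^*$. It is *gender fair* if this holds for all $p\in\mathcal P$ and $\varphi\in G^*\setminus G$.

BGM show that the two properties are equivalent. This is not needed here, because existence is proved for symmetry and impossibility for gender fairness.

## 4. Research problem and main results

### 4.1 The research problem

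A resolute and symmetric mechanism amounts to a family of maps $\mu_p:I\to I$ that exchange the sides, respect renamings and square to the identity. The first two conditions are easy to meet, and they are inherited by odd powers. For odd $n$, it is therefore enough to find maps $\pi_p$ that meet those two conditions and satisfy $\pi_p^{2n}=id$. Such maps exist for every $n$, as shown next.

### 4.2 A preliminary construction

Let $p\in\mathcal P$ and $z\in I$, and let $z^*$ be the first entry of $p(z)$. Define $\lambda_{p,z}\in G^*$ to be the renaming that gives

- the name $0$ to $z$;
- the names $1,3,\dots,2n-1$ to the members of the opposite side, in the order of $p(z)$;
- the names $2,4,\dots,2n-2$ to the other members of $z$'s side, in the order of $p(z^*)$.

These instructions refer only to $z$ and to positions in lists, and renaming a profile preserves positions. Therefore, for every $\varphi\in G^*$,
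$$
\lambda_{p^\varphi,\varphi(z)}\,\varphi=\lambda_{p,z}. \tag{1}
$$
Call the profile $v_p(z)=p^{\lambda_{p,z}}$ the *view* of $z$. Applying both sides of (1) to $p$ gives
$$
v_{p^\varphi}(\varphi(z))=v_p(z). \tag{2}
$$
Finally, let $H_p=\{s\in G:p^s=p\}$, a subgroup of $G$.

**Lemma 1.** *Let $p\in\mathcal P$ and $z\in I$. The map $s\mapsto s(z)$ is a bijection from $H_p$ onto the set of individuals with the same side and the same view as $z$. Consequently, $|H_p|$ divides $n$, and exactly $n/|H_p|$ distinct views occur on each side.*

*Proof.* Let $s\in H_p$ and $u=s(z)$. Then $u$ is on the side of $z$, and $v_p(u)=v_p(z)$ by (2). Moreover, (1) gives $s=\lambda_{p,u}^{-1}\lambda_{p,z}$, so $u$ determines $s$.

Conversely, let $u$ have the same side and view as $z$, and put $s=\lambda_{p,u}^{-1}\lambda_{p,z}\in G^*$. Then $s(z)=\lambda_{p,u}^{-1}(0)=u$, so $s$ preserves the sides. Also, $p^{\lambda_{p,z}}=p^{\lambda_{p,u}}$ gives $p^s=p$. Thus $s\in H_p$.

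Each view occurring on a side is therefore held by exactly $|H_p|$ of the $n$ members of that side. ∎

Order $\mathcal P$ lexicographically, reading a profile $q$ as the concatenation of the lists $q(0),\dots,q(2n-1)$. Any other fixed linear order would serve for existence.

**Definition 2.** Let $p\in\mathcal P$. On each side separately, number the distinct views $1,\dots,n/|H_p|$ in increasing order. The *level* of $z$ is the number given to $v_p(z)$ on the side of $z$. The *pointer map* $\pi_p:I\to I$ sends $z$ to the first entry of $p(z)$ that has the same level as $z$.

By Lemma 1, the same levels occur on both sides, so $\pi_p$ is well defined. It changes the side and preserves the level.

**Lemma 2.** *For every $p\in\mathcal P$:*

*(i) $\pi_{p^\varphi}=\varphi\pi_p\varphi^{-1}$ for all $\varphi\in G^*$;*

*(ii) $\pi_p^{2n}=id$.*

*Proof.* (i) The permutation $\varphi$ maps each side onto a side, and it preserves views by (2). Hence, for every $u$, the level of $\varphi(u)$ in $p^\varphi$ equals the level of $u$ in $p$. The list $p^\varphi(\varphi(z))$ is the image of $p(z)$ under $\varphi$, so its first entry with the level of $\varphi(z)$ is $\varphi(\pi_p(z))$.

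(ii) Fix $z$. The individual $\pi_p^2(z)$ has the same side and level as $z$, and hence the same view. By Lemma 1, $\pi_p^2(z)=s(z)$ for some $s\in H_p$. Since $p^s=p$, part (i) shows that $s$ commutes with $\pi_p$. So, for every $k\ge0$,
$$
\pi_p^2(s^k(z))=s^k(\pi_p^2(z))=s^{k+1}(z).
$$
It follows that $\pi_p^{2n}(z)=s^n(z)$. Since $|H_p|$ divides $n$, we have $s^n=id$, and thus $\pi_p^{2n}(z)=z$. ∎

Two examples illustrate the construction. If $H_p$ is trivial, each level contains one woman and one man, and $\pi_p$ is already a matching. At the other extreme, take $n=3$ and $p(z)=[z+1,z+5,z+3]$ for all $z$. All views coincide, so $\pi_p$ is the cycle $(0\,1\,2\,3\,4\,5)$. This is not a matching, but its cube $(0\,3)(1\,4)(2\,5)$ is.

### 4.3 Possibility and impossibility results

The following statements contain Theorems 2, 3 and 4 of BGM, respectively.

**Theorem 1.** *If $n$ is even, no resolute matching mechanism is gender fair. In particular, none is symmetric.*

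**Theorem 2.** *If $n$ is odd, the formula*
$$
F(p)=\{\pi_p^{\,n}\}
$$
*defines a resolute and symmetric matching mechanism.*

**Theorem 3.** *If $n$ is odd, no resolute and gender fair matching mechanism is minimally optimal.*

The mechanism of Theorem 2 can be evaluated with $O(n^3\log n)$ elementary operations on names. Indeed, each of the $2n$ views takes $O(n^2)$ operations to write down. Sorting them takes $O(n\log n)$ comparisons, each of cost $O(n^2)$. Finding $\pi_p$ and iterating it $n$ times takes a further $O(n^2)$ operations.

## 5. Conclusions and future research

The pointer map and the identity $\pi_p^{2n}=id$ are available for every $n$. The existence proof uses parity only once: a walk that changes side at each step ends on the opposite side if its length is odd.

The mechanism was chosen for the simplicity of its analysis, and it carries no welfare guarantee. By Theorem 3, no resolute and symmetric mechanism is even minimally optimal on the full domain. It would be interesting to know whether other pointer maps have good welfare properties on natural restricted domains.

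## Appendix. Proofs of the results of Section 4.3

*Proof of Theorems 1 and 3.* List the odd residues modulo $2n$ as $d_1,\dots,d_n$, taking $d_n=n$ if $n$ is odd. Define a profile by
$$
p(z)=[z+d_1,\dots,z+d_n]\qquad(z\in I).
$$
The translation $\rho(z)=z+1$ lies in $G^*\setminus G$ and satisfies $p^\rho=p$.

Suppose that $F$ is resolute and gender fair, and write $F(p)=\{\mu\}$. Then $\mu=\rho\mu\rho^{-1}$, that is, $\mu(z+1)=\mu(z)+1$ for all $z$. Hence $\mu(z)=z+d$, where $d=\mu(0)$ is odd. From $\mu^2=id$ we get $2d\equiv0\pmod{2n}$, so $d\in\{0,n\}$. As $d$ is odd, $d=n$ and $n$ is odd. This proves Theorem 1.

For odd $n$, the partner $\mu(z)=z+n=z+d_n$ is the last entry of $p(z)$ for every $z$. This proves Theorem 3. ∎

*Proof of Theorem 2.* The map $\pi_p$ sends every individual to the opposite side, and so does $\pi_p^n$ because $n$ is odd. By Lemma 2(ii), $(\pi_p^n)^2=id$. Thus $\pi_p^n$ is a matching, and $F$ is a resolute matching mechanism. By Lemma 2(i), $\pi_{p^\varphi}^{\,n}=\varphi\,\pi_p^n\,\varphi^{-1}$ for all $\varphi\in G^*$, so $F$ is symmetric. ∎
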